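# The Complexity of Stackelberg Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Stackelberg prediction game, a learner commits to a linear model and an attacker then modifies the features at a quadratic cost. The least squares version can be solved globally in polynomial time. For other losses the game is usually handled by local search, and it has been open which of them admit efficient global algorithms. We answer this question for all convex regression losses with a unique zero, and for the standard classification losses. Least squares is the only tractable game, and it remains tractable with ridge regularization and instance-specific costs. When the data leave one feature direction unused, many more games admit a fully polynomial approximation scheme, and we characterize them exactly. For the common losses we also determine the best error attainable in polynomial time in dimension $d$, up to arbitrarily small powers of $d$.

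## 1. Introduction

A deployed predictor changes the data that it receives. Spammers rewrite their messages once a filter is in place, and insurance customers adjust what they report. Brückner & Scheffer (2011) introduced the *Stackelberg prediction game* to train models that anticipate such responses. The learner's problem is not convex, and they computed local optima. Bishop et al. (2020) later found that a global optimum can be computed efficiently when both players use the squared loss. This leaves a basic question: for which other losses can the game be solved efficiently?

Our first contribution is to show that, unless P = NP, there are none. Every other game in the two families defined below is NP-hard to solve to inverse polynomial accuracy. The proof needs no smoothness of the regression losses. In the other direction, we extend the tractability of least squares to ridge regularization and to attack costs that vary across instances.

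Our second contribution concerns data that do not span the feature space, as happens whenever features outnumber examples. Weight placed on an unused direction changes the price of manipulation without changing any unmanipulated score. We show that this yields a fully polynomial approximation scheme (FPTAS) exactly for the games that we call *score-convex*.

Our third contribution is to quantify how much high dimension helps on arbitrary data. Table 1 summarizes the results.

| Learner's loss | Attacker's loss | Best polynomial-time error | Rank-deficient data |
|---|---|---|---|
| squared | squared | exponentially small | polynomial time |
| Huber, or $\lvert t\rvert^q$ with $q>2$ | squared | $d^{-1}$ | FPTAS |
| $\lvert t\rvert^q$ with $1\le q<2$ | squared | $d^{-q/2}$ | FPTAS |
| any regression loss of polynomial growth | not quadratic | no polynomial decay | NP-hard |
| logistic | linear or logistic | $d^{-1}$ | FPTAS |
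| hinge | linear | $d^{-1/2}$ | FPTAS |
| hinge | logistic | no polynomial decay | NP-hard |

*Table 1. Additive error on bounded instances. Each stated power of $d$ is attained up to a constant, and improving it by any factor $d^{\eta}$, $\eta>0$, is NP-hard.*

**Related Work** The algorithm of Bishop et al. (2020) was accelerated by Wang et al. (2021; 2022) and Wei et al. (2026). All of these treat squared losses, a common attack cost and no regularizer. As evidence of difficulty elsewhere, this literature cites the hardness of general bilevel programs (Jeroslow, 1985), which does not decide the complexity of any particular game. Großhans et al. (2013) study regression games with ridge penalties and instance-specific costs. The associated nonconvex objective has been approached by gradient methods (Naveiro & Ríos Insua, 2019; Guo et al., 2021).

Our work is also related to strategic classification. Hardt et al. (2016) and Sundaram et al. (2021) prove hardness for the zero-one loss under other response models, and Anagnostides et al. (2026) study the complexity of stable points and local optima. Dong et al. (2018) obtain a convex problem when only one class manipulates. These results do not classify the losses of the game considered here.

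## 2. Model

We first describe the two players, and then define the games and the computational problem.

### 2.1. Modeling the Players

An instance has $m$ records. Record $i$ has features $\mathbf x_i\in\mathbb R^d$ and a *type* $(y_i,z_i,\kappa_i)$, consisting of a label, a target and an attack strength $\kappa_i\ge0$. After seeing the model $\mathbf w\in\mathbb R^d$, the attacker reports

$$\mathbf x_i'(\mathbf w)=\arg\min_{\mathbf x'}\ \kappa_i\,h(\mathbf w^\top\mathbf x'-z_i)+\tfrac12\|\mathbf x'-\mathbf x_i\|^2 .$$

A record with $\kappa_i=0$ is *honest*. Given weights $c_i\ge0$ that sum to one and a ridge coefficient $\rho\ge0$, the learner's cost is

$$F(\mathbf w)=\sum_{i=1}^m c_i\,L(\mathbf w^\top\mathbf x_i'(\mathbf w),y_i)+\rho\|\mathbf w\|^2 .$$

### 2.2. The Stackelberg Prediction Game

**Definition 1 (Games).** A *game* is a pair of convex functions $\ell,h:\mathbb R\to\mathbb R$ of one of two kinds.

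1. In a *regression game*, $L(p,y)=\ell(p-y)$, and both $\ell$ and $h$ vanish at $0$ and are positive elsewhere. It is the *least squares game* if both are multiples of $t^2$.
2. In a *classification game*, $L(p,y)=\ell(yp)$, with $y=\pm1$ and $z=0$. The loss $\ell$ is nonnegative and nonincreasing, and $\phi(p)=2\ell(p)+\ell(-p)$ has a unique minimizer, which is positive. The loss $h$ is differentiable with $h'>0$.

The second kind includes hinge, logistic and exponential learners. It also includes the linear attacker $h(p)=p$ and the logistic attacker $h(p)=\log(1+e^p)$.

We use the following conventions.

1. The data are rational, and $\|\mathbf x_i\|,|y_i|,|z_i|,\kappa_i,\rho\le M$.
2. The game and the integer $M$ are fixed, and constants may depend on them.
3. Algorithms can evaluate $\ell$ and $h$ on bounded intervals in time polynomial in the number of bits requested. The hardness results do not need this.

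**Definition 2 (Approximate Equilibrium).** A rational $\mathbf w$ with $\|\mathbf w\|\le M$ has *error* $\epsilon$ if $F(\mathbf w)\le\min_{\|\mathbf w'\|\le M}F(\mathbf w')+\epsilon$.

We call an error level *NP-hard* if, for some $M$, attaining it in polynomial time implies P = NP. Our hardness proofs apply unchanged when $\mathbf w$ is unconstrained.

For $a\ge0$, let $P_a(t)=\arg\min_p\{a\,h(p)+\frac12(p-t)^2\}$. This proximal map is characterized by

$$p=P_a(t)\iff t=p+a\zeta\ \text{ for some }\zeta\in\partial h(p). \tag{1}$$

It is nondecreasing, 1-Lipschitz and onto $\mathbb R$. The following reduction of the attack to one scalar per record is due to Brückner & Scheffer (2011) for differentiable losses.

**Lemma 1 (Best Response of the Attacker).** *We have $\mathbf w^\top\mathbf x'(\mathbf w)=z+P_{\kappa\|\mathbf w\|^2}(\mathbf w^\top\mathbf x-z)$. Moreover, $(a,t)\mapsto P_a(t)$ is Lipschitz on bounded sets.*

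*Proof.* The attacker's optimality condition is $\mathbf x'=\mathbf x-\kappa\zeta\mathbf w$ with $\zeta\in\partial h(\mathbf w^\top\mathbf x'-z)$. Taking the inner product with $\mathbf w$ and using (1) gives the formula.

Next let $a>a'\ge0$, and write $t=p+a\zeta$ as in (1). Since $p=P_{a'}(p+a'\zeta)$, we get $|P_{a'}(t)-p|\le(a-a')|\zeta|$. For $\zeta_0\in\partial h(t)$, monotonicity gives $(\zeta_0-\zeta)a\zeta\ge0$. Hence $|\zeta|\le|\zeta_0|$, which is bounded for bounded $t$. ∎

Define the *induced loss* of a type by

$$G(t,s)=L\big(z+P_{\kappa s}(t-z),\,y\big).$$

It is nonnegative and Lipschitz on bounded sets, and

$$F(\mathbf w)=\sum_i c_i\,G_i(\mathbf w^\top\mathbf x_i,\|\mathbf w\|^2)+\rho\|\mathbf w\|^2 . \tag{2}$$

**Definition 3 (Score-Convex Game).** A game is *score-convex* if $G(\cdot,s)$ is convex for every type and every $s\ge0$.

Score-convexity does not make $F$ convex, because $s$ depends on $\mathbf w$ in (2).

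## 3. Theoretical Analysis

In this section we prove the lower bounds. We first determine which games have quadratic or convex induced losses. We then use any non-quadratic induced loss to encode a cubic form on a sphere.

### 3.1. Structure of the Induced Loss

**Lemma 2.** *In a regression game, suppose that $t\mapsto\ell(P_1(t)-y)$ is a polynomial of degree at most two for every $y$. Then the game is least squares.*

*Proof.* This polynomial is nonnegative, and its zero set $P_1^{-1}(y)$ is neither empty nor all of $\mathbb R$. It therefore equals $k_y(t-R(y))^2$ for some $k_y>0$ and some $R(y)$. Thus $P_1$ is a bijection with increasing inverse $R$, and $R(0)=0$.

Substituting $t=R(y+e)$ gives $\ell(e)=k_y(R(y+e)-R(y))^2$. Comparing with $y=0$ and using monotonicity, we obtain

$$R(y+e)=R(y)+\beta(y)R(e),\qquad \beta(y)=\sqrt{k_0/k_y}>0 .$$

Exchanging $y$ and $e$ shows that $(\beta(y)-1)R(e)=(\beta(e)-1)R(y)$. Taking $e=1$, we get $\beta=1+\mu R$ for a constant $\mu$. Since $\beta>0$ and $R$ is onto $\mathbb R$, we must have $\mu=0$.

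Hence $R$ is additive and monotone, so it is linear. Then $\ell=k_0R^2$ is quadratic, and (1) shows that $h$ is quadratic. ∎

**Lemma 3.**

1. *A game with linear or quadratic $h$ is score-convex.*
2. *A score-convex regression game in which $\ell$ has polynomial growth has quadratic $h$.*
3. *Against the logistic attacker, the logistic learner gives a score-convex game, and the hinge learner does not.*

*Proof.* 1. In this case $P_a$ is affine.

2. The right derivative $\ell'$ is positive, nondecreasing and polynomially bounded on $(0,\infty)$. Fix $B>0$. There is a sequence $Y\to\infty$ along which $\ell'(Y+B)/\ell'(Y-B)\to1$, since otherwise $\ell'$ would grow exponentially. As $|P_1(t)|\le|t|$, along this sequence

$$\frac{\ell(P_1(t)+Y)-\ell(Y)}{\ell'(Y)}\to P_1(t)\qquad(|t|\le B).$$

The functions on the left are convex, so $P_1$ is convex. The same argument on the negative tail of $\ell$ shows that $-P_1$ is convex. Hence $P_1$ is linear, and $h$ is quadratic by (1).

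3. Put $a=\kappa s$, $p=P_a(t)$ and $\pi=1/(1+e^{-p})$. Then $t=p+a\pi$, so $\pi$ increases with $t$. For the logistic learner, $\partial_tG$ equals

$$\frac1{1/\pi+a(1-\pi)}\quad(y=-1),\qquad\frac{-1}{1/(1-\pi)+a\pi}\quad(y=1).$$

Both expressions increase with $\pi$. For the hinge learner with $y=-1$ and $-1<p<0$, we have $\partial_tG=1/(1+a\pi(1-\pi))$. This strictly decreases when $a>0$. ∎

### 3.2. Fixing the Norm of the Model

For the rest of Section 3, the game is not least squares. Let $w_0$ be the first coordinate of $\mathbf w$, let $\mathbf e_0$ be the corresponding unit vector, and write $s=\|\mathbf w\|^2$. We construct a constant number of *anchor* records that hold $(w_0,s)$ near a useful point.

**Lemma 4 (Anchors).** *There are $\omega>0$, $\sigma>\omega^2$ and a rational type with induced loss $G$ such that:*

1. *$G(\cdot,\sigma)$ is not a polynomial of degree at most two. If the game is not score-convex, then $G(\cdot,\sigma)$ is not convex.*
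2. *For every neighborhood $\mathcal N$ of $(\omega,\sigma)$, there is a finite list of rational records with features in $\{\mathbf 0,\mathbf e_0\}$ whose total loss $A(w_0,s)$ satisfies*

$$\inf_{(w_0,s)\notin\mathcal N}A(w_0,s)>A(\omega,\sigma). \tag{3}$$

*In a regression game, $\omega$ is rational and all these types have $\kappa=1$.*

*Proof.* Each property in part 1 is witnessed by a strict inequality among finitely many function values. It therefore survives a small perturbation of the type, and we need not check that this type is rational. Also, a nonnegative function that is not convex cannot be a polynomial of degree at most two.

*Regression.* If the game is score-convex, take $\sigma=1$ and use Lemma 2. Otherwise some $G(\cdot,s)$ is not convex, necessarily with $\kappa s>0$. Take $\sigma=\kappa s$ and replace $\kappa$ by $1$. In both cases choose a rational $\omega\in(0,\sqrt\sigma)$.

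Choose $p^*>0$ at which $h$ is differentiable. Then $h'(p^*)>0$. Put $t^*=p^*+\sigma h'(p^*)$. For rationals $(\tilde p,\tilde t)$ near $(p^*,t^*)$, use two records with features $\mathbf 0$ and $\mathbf e_0$, targets $z_1=-\tilde t$ and $z_2=\omega-\tilde t$, and labels $y_j=z_j+\tilde p$. Their loss is

$$A=\ell(p_1-\tilde p)+\ell(p_2-\tilde p),\qquad p_1=P_s(\tilde t),\quad p_2=P_s(\tilde t+w_0-\omega).$$

Suppose that (3) fails along a sequence $(\tilde p,\tilde t)\to(p^*,t^*)$. Since $A(\omega,\sigma)\to0$, there are points $(w_0,s)\notin\mathcal N$ with $A(w_0,s)\to0$. At these points $p_1,p_2\to p^*$, so the subgradients $\zeta_1,\zeta_2$ given by (1) tend to $h'(p^*)$. It follows that

$$s=(\tilde t-p_1)/\zeta_1\to\sigma,\qquad w_0-\omega=p_2+s\zeta_2-\tilde t\to0,$$

which is a contradiction.

*Classification.* Let $\omega$ minimize $\phi$. Choose a rational $\kappa_0>0$ so small that $\sigma=\omega/(\kappa_0h'(-\omega))$ exceeds $\omega^2$. Use three honest records with features $\mathbf e_0$ and labels $1,1,-1$. Add three records of strength $\kappa_0$ with features $\mathbf 0$ and labels $-1,-1,1$. Their total loss is

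$$A=\phi(w_0)+\phi(-p),\qquad p=P_{\kappa_0s}(0).$$

Its minimum $2\phi(\omega)$ is attained at $(\omega,\sigma)$. Along any minimizing sequence we have $w_0\to\omega$ and $p\to-\omega$, so $s=-p/(\kappa_0h'(p))\to\sigma$. This proves (3).

For part 1, if the game is score-convex, take the honest type with $y=1$. Its induced loss is $\ell$, which is nonnegative, nonincreasing and nonconstant, and hence not a polynomial. Otherwise take a type with a nonconvex induced loss, and rescale its $\kappa$ so that the nonconvexity occurs at $s=\sigma$. ∎

The function $G$ need not be differentiable, so we average its translates. Smoothing a non-polynomial function to extract a monomial is a device from universal approximation (Leshno et al., 1993). Let $\psi$ be the probability density proportional to $(1-\xi^2)_+^5$, and define

$$g(t;w_0,s)=\int\psi(\xi)\,G\big((b+r\xi)w_0+t,\,s\big)\,d\xi .$$

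Primes on $g$ denote derivatives in $t$.

**Lemma 5 (Smoothing).** *There are rationals $b$ and $r>0$, and a compact neighborhood $\mathcal N\subset\{w_0>0,\ s>w_0^2\}$ of $(\omega,\sigma)$, such that:*

1. *$g$ and its first four derivatives are continuous on $\mathbb R\times\mathcal N$.*
2. *$g'''(0;\cdot)\ne0$ on $\mathcal N$. If the game is not score-convex, then also $g''(0;\cdot)<0$ on $\mathcal N$.*
3. *For a positive integer $J$ and $|j|\le J$, let $b_j=b+rj/J$, and let $\pi_j\propto(J^2-j^2)^5$ sum to one. Uniformly on $\mathcal N$ and for bounded $t$,*

$$\sum_j\pi_j\,G(b_jw_0+t,s)=g(t;w_0,s)+O(1/J).$$

*Proof.* For $w_0>0$, a change of variables gives

$$g=\frac1{rw_0}\int\psi\Big(\frac{\theta-t-bw_0}{rw_0}\Big)G(\theta,s)\,d\theta .$$

Part 1 follows because $\psi$ is $C^4$ with compact support. Part 3 is the error bound for Riemann sums of Lipschitz functions.

For part 2, let $g_r(t)=\int\psi(\xi)G(t+r\omega\xi,\sigma)\,d\xi$, so that $g(t;\omega,\sigma)=g_r(t+b\omega)$. As $r\to0$, $g_r$ converges pointwise to $G(\cdot,\sigma)$. For a small rational $r$, it therefore inherits the properties in part 1 of Lemma 4. In particular, $g_r'''\ne0$ somewhere.

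If the game is not score-convex, the open set $\{g_r''<0\}$ is nonempty. Suppose that $g_r'''$ vanished on this set. Then $g_r''$ would be a negative constant on one of its components, and by continuity that component would be $\mathbb R$. This contradicts $g_r\ge0$.

In either case the required conditions hold on an open interval. Choose a rational $b$ with $b\omega$ in that interval, and take $\mathcal N$ small enough. ∎

We fix this $\mathcal N$ and the anchors that Lemma 4 supplies for it. All choices so far depend only on the game.

### 3.3. Hardness of Equilibrium Computation

We reduce from computing the clique number $k$ of a graph $(V,E)$ with $E\ne\emptyset$. Let $n=|V|+|E|$, which we may assume exceeds any given constant. Let $\mathbf u\in\mathbb R^{n'}$, $n'\ge n$, have one coordinate for each vertex and each edge, together with $n'-n$ further coordinates. Following Nesterov (2003), define

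$$T(\mathbf u)=\sum_{e=\{i,j\}\in E}u_iu_ju_e,\qquad T^*=\max_{\|\mathbf u\|=1}T(\mathbf u).$$

By Motzkin & Straus (1965), the maximum of $\sum_{\{i,j\}\in E}p_ip_j$ over probability vectors is $(1-1/k)/2$. If the vertex coordinates of a unit vector have squared norm $\beta$, Cauchy–Schwarz then shows that the largest possible value of $T^2$ is $\beta^2(1-\beta)(1-1/k)/2$. The best choice is $\beta=2/3$, which gives

$$\tfrac{27}2\,(T^*)^2=1-1/k. \tag{4}$$

We next list vectors whose third moment is proportional to $T$. For each edge $e=\{i,j\}$, take the four vectors supported on $\{i,j,e\}$ whose three entries are $\pm1$ with product $1$. For each coordinate $l$ that occurs in $n_l$ monomials of $T$, take $2(n-n_l)$ copies of each of $\pm\mathbf e_l$. The resulting $K\le4nn'$ vectors $\mathbf a$ satisfy

$$\begin{aligned}
\sum_{\mathbf a}\mathbf a^\top\mathbf u&=0, & \sum_{\mathbf a}(\mathbf a^\top\mathbf u)^2&=4n\|\mathbf u\|^2,\\
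\sum_{\mathbf a}(\mathbf a^\top\mathbf u)^3&=24\,T(\mathbf u), & \sum_{\mathbf a}(\mathbf a^\top\mathbf u)^4&\le12n\|\mathbf u\|^4 .
\end{aligned}\tag{5}$$

The equalities follow by expansion, and the inequality uses $\|\mathbf a\|^2\le3$.

Write $\mathbf w=(w_0,\mathbf u,\mathbf v)\in\mathbb R\times\mathbb R^{n'}\times\mathbb R^D$. The dimensions $n'$ and $D\ge0$ will be chosen later. Set

$$\delta=n^{-4},\qquad \epsilon_0=\delta^4/K,\qquad J=1/\epsilon_0 .$$

For each $\mathbf a$ and $j$, create a record with the type from Lemma 4, features $(b_j,\delta\mathbf a,\mathbf 0)$ and weight $\pi_j/K$. Let $Q(\mathbf w)\ge0$ be their weighted loss. If $(w_0,s)\in\mathcal N$, then Lemma 5, Taylor's theorem and (5) give

$$Q(\mathbf w)=g+\frac{2n\delta^2}K\,g''\|\mathbf u\|^2+\frac{4\delta^3}K\,g'''\,T(\mathbf u)+O\Big(\frac{n\delta^4}K\Big), \tag{6}$$

where $g,g'',g'''$ are evaluated at $(0;w_0,s)$.

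At such points $Q$ is at most a constant $C_0$ that does not depend on the graph. Choose a constant integer $\Lambda$ such that $\Lambda$ times the gap in (3) exceeds $C_0+1$, and put

$$F_0(\mathbf w)=\Lambda A(w_0,s)+Q(\mathbf w).$$

After division by the total weight, which is a constant, this is the cost of an instance with $\rho=0$. We fix $M$ large enough to bound its data and every $\mathbf w$ with $(w_0,s)\in\mathcal N$.

**Lemma 6 (Decoding).** *Let $\hat{\mathbf w}=(\hat w_0,\hat{\mathbf u},\hat{\mathbf v})$ be rational, with squared norm $\hat s$. Suppose that $F_0(\hat{\mathbf w})\le F_0(\mathbf w)+\epsilon_0$ for every $\mathbf w=(w_0,\mathbf u,\mathbf 0)$ with $w_0\in\{\omega,\hat w_0\}$ and $(w_0,s)\in\mathcal N$. Then $(\hat w_0,\hat s)\in\mathcal N$. If in addition $\|\hat{\mathbf v}\|\le\delta$, or the game is not score-convex, then $k$ can be computed from $\hat{\mathbf u}$ in polynomial time.*

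*Proof.* A point with $\mathbf v=\mathbf 0$ and $(w_0,s)=(\omega,\sigma)$ has cost at most $\Lambda A(\omega,\sigma)+C_0$. Every point with $(w_0,s)\notin\mathcal N$ exceeds this cost by more than $1$. This proves the first claim.

Let $R^2=\hat s-\hat w_0^2$, and evaluate the derivatives of $g$ at $(0;\hat w_0,\hat s)$. Since $T$ is odd, there is $\mathbf u^\circ$ of norm $R$ with $g'''T(\mathbf u^\circ)=-|g'''|R^3T^*$. The point $\mathbf w^\circ=(\hat w_0,\mathbf u^\circ,\mathbf 0)$ has the same $(w_0,s)$ as $\hat{\mathbf w}$. The anchor costs and the terms $g$ therefore cancel, and (6) gives

$$\epsilon_0\ge F_0(\hat{\mathbf w})-F_0(\mathbf w^\circ)\ge-\frac{2n\delta^2}Kg''\|\hat{\mathbf v}\|^2+\frac{4\delta^3}K|g'''|\big(R^3T^*-|T(\hat{\mathbf u})|\big)-O\Big(\frac{n\delta^4}K\Big).$$

The first term on the right is $O(n\delta^4/K)$ in absolute value if $\|\hat{\mathbf v}\|\le\delta$. It is nonnegative if the game is not score-convex. By compactness of $\mathcal N$, both $R$ and $|g'''|$ are bounded away from zero. Hence

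$$|T(\hat{\mathbf u})|/R^3\ge T^*-O(n\delta)=T^*-O(n^{-3}).$$

In particular $\hat{\mathbf u}\neq\mathbf 0$, as $T^*\ge1/\sqrt{27}$. Since $\|\hat{\mathbf u}\|\le R$, (4) yields

$$1-\frac1k-O(n^{-3})\ \le\ \frac{27\,T(\hat{\mathbf u})^2}{2\,\|\hat{\mathbf u}\|^6}\ \le\ 1-\frac1k .$$

The middle term is a rational number that we can compute. The candidates $1-1/k$ with $k\le n$ are at least $n^{-2}$ apart, so it determines $k$. ∎

**Theorem 1 (Hardness beyond Least Squares).** *Let $\eta>0$.*

1. *In every game other than least squares, error $d^{-1-\eta}$ is NP-hard.*
2. *In every game that is not score-convex, error $d^{-\eta}$ is NP-hard, even when $d>m$.*

*Both statements hold with $\rho=0$ and equal weights. In regression games they hold with all $\kappa_i=1$.*

*Proof.* When $n'$ is polynomial in $n$, the weights in $F_0$ are proportional to polynomially bounded integers. Repeating records therefore makes them equal. Let $C$ be a sufficiently large constant integer.

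For part 1, take $D=0$ and $n'=n^C$, so that $d=n'+1$. Then $\epsilon_0\ge1/(4n^{17}d)$. If $C\eta\ge18$, error $d^{-1-\eta}$ for the normalized cost implies error at most $\epsilon_0$ for $F_0$. Lemma 6 then recovers $k$.

For part 2, take $n'=n$ and $D=n^C$. Now $\epsilon_0\ge1/(4n^{18})$, and $m$ does not depend on $D$. For large $C$ we have $d>m$ and $C\eta\ge19$, so Lemma 6 applies again. ∎

### 3.4. Losses with Sharp Minima

The exponent in part 1 improves when the learner's loss has a sharp minimum. Say that a game has *growth order* $q$ if, on each bounded interval, $\ell$ (for regression) or $\phi$ (for classification) exceeds its minimum by at least $c|p-p_{\min}|^q$. Here $c>0$, and $p_{\min}$ is the minimizer. The absolute, quantile and hinge losses have growth order $1$, and $|t|^q$ has growth order $q$.

**Theorem 2.** *In a game of growth order $q\in[1,2)$, error $d^{-q/2-\eta}$ is NP-hard for every $\eta>0$.*

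*Proof.* Such a game is not least squares. By increasing $q$ and decreasing $\eta$ slightly, we may assume that $q$ is rational. In a regression game, write $\phi(p)=\ell(p-\omega)$. In both kinds of game, $\phi$ is then minimized at $\omega$, and it is the total loss of at most three honest records with common features.

Take $n'=n$ and $D=n^C$, where $Cq/2$ is an integer. In polynomial time one can list vectors $\boldsymbol\xi\in\{\pm1\}^D$ such that a uniformly chosen one has four-wise independent uniform coordinates (Alon et al., 1986). Add their negatives to the list. Then $\mathbb E(\boldsymbol\xi^\top\mathbf v)^2=\|\mathbf v\|^2$ and $\mathbb E(\boldsymbol\xi^\top\mathbf v)^4\le3\|\mathbf v\|^4$. Hölder's inequality gives $\mathbb E|\boldsymbol\xi^\top\mathbf v|\ge\|\mathbf v\|/\sqrt3$.

Honest records with features $(1,\mathbf 0,\boldsymbol\xi/\sqrt D)$ realize the cost

$$B(\mathbf w)=\mathbb E\,\phi\big(w_0+\boldsymbol\xi^\top\mathbf v/\sqrt D\big).$$

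Let $\theta=\delta^3D^{-q/2}$, and suppose that $\hat{\mathbf w}$ minimizes $B+\theta F_0$ to within $\theta\epsilon_0$.

Every comparison point $\mathbf w$ in Lemma 6 satisfies $B(\mathbf w)\le B(\hat{\mathbf w})$. For $w_0=\omega$ this holds because $\omega$ minimizes $\phi$, and for $w_0=\hat w_0$ it is Jensen's inequality. Thus the first hypothesis of Lemma 6 holds, and $\hat{\mathbf w}$ is bounded.

Comparison with a point that has $\mathbf v=\mathbf 0$ and $(w_0,s)=(\omega,\sigma)$ gives $B(\hat{\mathbf w})-\phi(\omega)=O(\theta)$. On the other hand, growth, the symmetry of $\boldsymbol\xi$ and the convexity of $|\cdot|^q$ give

$$B(\hat{\mathbf w})-\phi(\omega)\ge c\,\mathbb E\Big|\hat w_0-\omega+\frac{\boldsymbol\xi^\top\hat{\mathbf v}}{\sqrt D}\Big|^q\ge c\,\mathbb E\Big|\frac{\boldsymbol\xi^\top\hat{\mathbf v}}{\sqrt D}\Big|^q\ge c\Big(\frac{\|\hat{\mathbf v}\|}{\sqrt{3D}}\Big)^q .$$

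Hence $\|\hat{\mathbf v}\|^q=O(\delta^3)$. For large $n$ this implies $\|\hat{\mathbf v}\|\le\delta$, and Lemma 6 recovers $k$.

The data and the total weight are bounded by constants. An error of order $\theta\epsilon_0\ge n^{-30}D^{-q/2}/4$ therefore suffices, and $d^{-q/2-\eta}$ is smaller than this when $C\eta\ge31$. ∎

## 4. Computing the Equilibrium

We now give algorithms that match these lower bounds.

### 4.1. Score-Convex Games

Say that a game has *smoothness order* $q\in[1,2]$ if

$$G(t+e,s)+G(t-e,s)-2G(t,s)\le C|e|^q \tag{7}$$

uniformly on bounded sets of types and arguments. By Lemma 1, every game has order $1$. When $h$ is linear or quadratic, the game inherits the order of $\ell$. This order is $\min(q,2)$ for $|t|^q$, and $2$ for the Huber and logistic losses. The game with two logistic losses is smooth and has order $2$.

Let $\boldsymbol\Sigma=\sum_ic_i\mathbf x_i\mathbf x_i^\top$, and let $\lambda$ be its least eigenvalue. Our algorithm fixes the radius of the model, relaxes the sphere to a ball, and returns to the sphere along a least eigenvector. The last step adapts the treatment of the hard case in trust region methods (Moré & Sorensen, 1983).

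**Theorem 3 (Convex Relaxation).** *In a score-convex game of smoothness order $q$, a model with error $\epsilon+O(\lambda^{q/2})$ can be computed in time polynomial in the input length and $1/\epsilon$. In particular, there is an FPTAS when the features do not span $\mathbb R^d$, and error $O(d^{-q/2})$ is always attainable in polynomial time.*

*Proof.* Assume $\epsilon\le1$, and let $N=\lceil1/\epsilon\rceil$. For each $r\in\{M/N,2M/N,\dots,M\}$, the function

$$f_r(\mathbf u)=\sum_ic_i\,G_i(\mathbf u^\top\mathbf x_i,r^2)+\rho r^2$$

is convex. It can be evaluated efficiently, since $P_a(t)$ solves a strongly convex problem in one variable. Minimize $f_r$ over $\|\mathbf u\|\le r$ to within $\epsilon$ by the ellipsoid method (Grötschel et al., 1988), and keep the best pair $(r,\mathbf u)$.

An optimal model $\mathbf w^*$ is feasible for the first grid radius that is at least $\|\mathbf w^*\|$. Since $G_i$ is Lipschitz in $s$, we get $f_r(\mathbf u)\le F(\mathbf w^*)+O(\epsilon)$.

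Compute a unit vector $\mathbf v$ with $\mathbf v^\top\boldsymbol\Sigma\mathbf v\le\lambda+\epsilon^2$. The equation $\|\mathbf u+\alpha\mathbf v\|=r$ has roots $\alpha_-\le0\le\alpha_+$, each of magnitude at most $2M$. Return the better of the two resulting models.

To bound its cost, let $\gamma_i$ be a subgradient of $G_i(\cdot,r^2)$ at $t_i=\mathbf u^\top\mathbf x_i$. Combining (7) with $G_i(t_i-e,r^2)\ge G_i(t_i,r^2)-\gamma_ie$ gives

$$G_i(t_i+e,r^2)\le G_i(t_i,r^2)+\gamma_ie+C|e|^q .$$

For either root $\alpha$, it follows from (2) that

$$F(\mathbf u+\alpha\mathbf v)\le f_r(\mathbf u)+\alpha\sum_ic_i\gamma_i\mathbf v^\top\mathbf x_i+C(2M)^q\sum_ic_i|\mathbf v^\top\mathbf x_i|^q .$$

The middle term is nonpositive for one of the roots. By Jensen's inequality, the last sum is at most $(\lambda+\epsilon^2)^{q/2}\le\lambda^{q/2}+\epsilon$. As $F$ is Lipschitz on the ball, rounding to a rational point adds $O(\epsilon)$. Rescaling $\epsilon$ proves the bound.

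Finally, $\lambda=0$ if the features do not span $\mathbb R^d$, and always $\lambda\le\operatorname{tr}(\boldsymbol\Sigma)/d\le M^2/d$. ∎

Together with part 2 of Theorem 1, this shows that a game has an FPTAS on rank-deficient data if and only if it is score-convex, unless P = NP.

### 4.2. The Least Squares Game

After rescaling, we take $\ell(t)=t^2$ and $h(t)=t^2/2$. With unequal strengths the cost has many different denominators, so it is not the single ratio of quadratics used by Bishop et al. (2020). We reduce it to a question about two real variables.

**Theorem 4 (General Least Squares).** *In the least squares game with arbitrary $c_i$, $\kappa_i$ and $\rho$, error $\epsilon$ is attainable in time polynomial in the input length and $\log(1/\epsilon)$. This holds even if $M$ is part of the input or $\mathbf w$ is unconstrained.*

*Proof.* For $r\ge0$ and a unit vector $\mathbf u$, Lemma 1 gives

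$$F(r\mathbf u)=\sum_ic_i\Big(\frac{r\,\mathbf u^\top\mathbf x_i-z_i}{1+\kappa_ir^2}+z_i-y_i\Big)^2+\rho r^2=\mathbf u^\top\mathbf H\mathbf u+2\mathbf f^\top\mathbf u+f_0 .$$

The coefficients $\mathbf H,\mathbf f,f_0$ are rational functions of $r$, with common denominator $\Delta(r)=\prod_i(1+\kappa_ir^2)^2>0$. Let $\Phi(r)$ be the minimum over unit vectors. We claim that

$$\Phi(r)>\nu\iff\exists\mu:\ \begin{pmatrix}\mathbf H+\mu\mathbf I&\mathbf f\\\mathbf f^\top&f_0-\nu-\mu\end{pmatrix}\succ0 . \tag{8}$$

If the matrix is positive definite, evaluating its quadratic form at $(\mathbf u,1)$ gives $\Phi(r)>\nu$.

Conversely, a minimizer $\mathbf u^*$ on the sphere has a multiplier $\mu^*$ with $(\mathbf H+\mu^*\mathbf I)\mathbf u^*=-\mathbf f$ and $\mathbf H+\mu^*\mathbf I\succeq0$. These are the trust region optimality conditions (Moré & Sorensen, 1983). Results for the ball apply to the sphere after subtracting a large multiple of $\|\mathbf u\|^2$. At $\mu=\mu^*$ and $\nu=\Phi(r)$, the quadratic form of the matrix at $(\mathbf u,t)$ equals

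$$(\mathbf u-t\mathbf u^*)^\top(\mathbf H+\mu^*\mathbf I)(\mathbf u-t\mathbf u^*)\ge0 .$$

For $\nu<\Phi(r)$, taking $\mu=\mu^*+(\Phi(r)-\nu)/2$ adds a positive multiple of the identity. This proves (8).

Multiply the matrix by $\Delta(r)$. Its leading principal minors are polynomials in $(r,\mu)$ of degree $O(md)$ and polynomial bit length, and they can be computed by interpolation. For a rational interval $I$ and a rational $\nu$, Sylvester's criterion now expresses "$\Phi(r)>\nu$ for all $r\in I$" as a first-order sentence in two real variables. With a fixed number of variables, decision and quantifier elimination take time polynomial in the number, degree and bit length of the polynomials (Renegar, 1992).

Bisection with $I=[0,M]$ finds $\nu$ such that $\min_I\Phi\le\nu\le\min_I\Phi+\epsilon/3$. Next bisect $I$, always keeping a half that contains a point with $\Phi\le\nu$. The Lipschitz constant of $\Phi$ on $[0,M]$ is at most exponential in the input length. Polynomially many steps therefore give a rational $r$ with $\Phi(r)\le\nu+\epsilon/3$. It remains to minimize one quadratic on a sphere to within $\epsilon/3$, which takes time polynomial in its bit length and $\log(1/\epsilon)$ (Ye, 1992).

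In the unconstrained case, find $\nu$ using $I=[0,\infty)$. Eliminating $\mu$ describes the nonempty set $\{r\ge0:\Phi(r)\le\nu\}$ by univariate polynomials of polynomial degree and bit length. By Cauchy's root bound, this set contains a point of at most exponential magnitude. Repeated doubling finds a suitable $M$, and we continue as before. ∎

Theorems 1–4 and Lemma 3 give every entry of Table 1.

## 5. Multiple Outputs

Unused directions also help when one attack is aimed at several jointly trained predictors. Let $\mathbf X\in\mathbb R^{m\times d}$ be the feature matrix, let the columns of $\mathbf W\in\mathbb R^{d\times n}$ be the models, and let $\mathbf Z\in\mathbb R^{m\times n}$ hold the targets. For $\kappa>0$, the attacker minimizes $\kappa\|\mathbf X'\mathbf W-\mathbf Z\|_F^2+\|\mathbf X'-\mathbf X\|_F^2$. The learner pays $\mathcal L(\mathbf X'\mathbf W)+\rho\|\mathbf W\|_F^2$, where $\mathcal L$ is any convex function.

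We use a matrix form of the spherical change of variables of Wang et al. (2022).

**Theorem 5.** *If $\operatorname{rank}\mathbf X\le d-n$, the infimum of the learner's cost equals the value of the convex program*

$$\inf_{\mathbf U,\ \mathbf V\succ0}\ \mathcal L\big(\mathbf X\mathbf U+\mathbf Z(\mathbf I-\mathbf V)\big)+\frac\rho\kappa\big(\operatorname{tr}\mathbf V^{-1}-n\big)\quad\text{s.t.}\quad\kappa\mathbf U^\top\mathbf U+\mathbf V^2\preceq\mathbf V .$$

*Every feasible point can be converted explicitly into a model with the same cost.*

*Proof.* The constraint is convex by a Schur complement. The best response to several linear models is

$$\mathbf X'=(\mathbf X+\kappa\mathbf Z\mathbf W^\top)(\mathbf I+\kappa\mathbf W\mathbf W^\top)^{-1}.$$

This is Lemma 1 of Tong et al. (2018) when the columns of $\mathbf Z$ coincide. In general it follows from the same stationarity condition, $\kappa(\mathbf X'\mathbf W-\mathbf Z)\mathbf W^\top+\mathbf X'-\mathbf X=\mathbf 0$.

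Given $\mathbf W$, put $\mathbf V=(\mathbf I+\kappa\mathbf W^\top\mathbf W)^{-1}$ and $\mathbf U=\mathbf W\mathbf V$. Then

$$\mathbf X'\mathbf W=\mathbf X\mathbf U+\mathbf Z(\mathbf I-\mathbf V),\qquad\kappa\|\mathbf W\|_F^2=\operatorname{tr}\mathbf V^{-1}-n,\qquad\kappa\mathbf U^\top\mathbf U+\mathbf V^2=\mathbf V .$$

Thus every model gives a feasible point with the same cost.

Conversely, let $(\mathbf U,\mathbf V)$ be feasible. Project the columns of $\mathbf U$ onto the row space of $\mathbf X$, which preserves feasibility and cost. Let $\mathbf N$ have $n$ orthonormal columns in $\ker\mathbf X$, and set

$$\mathbf W=\Big[\mathbf U+\mathbf N\big((\mathbf V-\mathbf V^2)/\kappa-\mathbf U^\top\mathbf U\big)^{1/2}\Big]\mathbf V^{-1}.$$

Then $\mathbf I+\kappa\mathbf W^\top\mathbf W=\mathbf V^{-1}$ and $\mathbf X\mathbf W\mathbf V=\mathbf X\mathbf U$. By the identities above, $\mathbf W$ has the required cost. ∎

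## 6. Conclusion

We have classified Stackelberg prediction games by the shape of the induced loss. Assuming P ≠ NP, a game has an FPTAS on all data exactly when it is least squares, and on rank-deficient data exactly when it is score-convex. For the common score-convex losses other than least squares, a convex relaxation attains the optimal exponent of the dimension.

These results concern worst-case additive error under squared Euclidean manipulation costs. The lower bounds for classification, and Theorem 2, use a mixture of honest and strategic records. Other manipulation costs and multiplicative guarantees are not covered.
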